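# Uniform Duality for Semi-Infinite Quadratic Programming with Few Index Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonconvex quadratic programs whose quadratic constraints are indexed by a set of dimension $k$. The data are semialgebraic or, more generally, globally subanalytic. The feasible set is nonempty and is the closure of its interior. Suppose that some objective with more than $5k+4$ negative eigenvalues is bounded below on this set. We prove that uniform duality then holds if and only if the feasible set is defined by finitely many of the constraints whose homogenizations are indefinite, have rank at least three, and have pairwise disjoint negative sets. For $k\le 1$, the number $5k+4$ can be replaced by $3$, and this is best possible. For general $k$, it cannot be replaced by a number smaller than $k+2$. In particular, a bounded feasible set of this kind in $R^n$ is either an ellipsoid with disjoint ellipsoidal hollows, or it needs at least $(n-4)/5$ index parameters for uniform duality, whatever redundant constraints are added.

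**Keywords:** Uniform duality, semi-infinite program, semi-definite relaxation, S-lemma.

## 1 Introduction

Let $B$ be an index set. We consider the semi-infinite quadratic program

$$
(Q^2P)\qquad \inf\ x^TQ_0x+2g_0^Tx+\alpha_0\quad\text{s.t.}\quad x^TQ(t)x+2g(t)^Tx+\alpha(t)\ge 0,\quad t\in B,
$$

in the variable $x\in R^n$. Its feasible set is denoted by $F$. No convexity is assumed. Put

$$
P_0=\begin{pmatrix}\alpha_0&g_0^T\\ g_0&Q_0\end{pmatrix},\qquad P(t)=\begin{pmatrix}\alpha(t)&g(t)^T\\ g(t)&Q(t)\end{pmatrix},\qquad E_{00}=\mathrm{diag}(1,0,\dots,0).
$$

The semi-definite relaxation and the Lagrangian dual are

$$
(\bar P)\qquad \inf\ P_0\bullet Y\quad\text{s.t.}\quad E_{00}\bullet Y=1,\quad P(t)\bullet Y\ge0\ \ (t\in B),\quad Y\succeq0,
$$

$$
(\bar D)\qquad \sup\ \gamma\quad\text{s.t.}\quad P_0-\gamma E_{00}-\sum_{t\in B}y(t)P(t)\succeq 0,
$$

where $y\ge 0$ has finite support.

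Li, Yang and Teo [13] gave $(\bar P)$, with $B\subset R$, as a motivating example of semi-definite and semi-infinite programming. They studied uniform duality for such conic programs, that is, zero duality gap with dual attainment for every objective. They showed that a Slater condition and a compactness condition are sufficient. Their results concern the gap between $(\bar P)$ and $(\bar D)$. We ask when the nonconvex program $(Q^2P)$ itself has uniform duality.

**Example 1.1** A single strictly feasible constraint gives uniform duality. This is the S-lemma; see [14]. The relaxation also remains exact for suitable systems of constraints that do not intersect, for instance when $F$ is an ellipsoid with disjoint ellipsoidal hollows. See [2], [12] and [16].

**Example 1.2** Let $F$ be the unit ball cut by a half-space $a(x)\ge0$. The relaxation becomes exact after adding the redundant constraints $a(x)(1-\theta^Tx)\ge0$ for all unit vectors $\theta$. See Sturm and Zhang [15], and Burer and Yang [5] for several half-spaces. Here the constraints do intersect, but the index set has dimension $n-1$.

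**Example 1.3** Every nonempty closed set $F$ has a description with uniform duality: take all quadratic inequalities valid on $F$. After normalization this uses at most $n(n+3)/2$ parameters.

So the question is how many parameters are needed. In particular, can a system with one parameter, as in [13], or with a fixed number of parameters, go beyond Example 1.1 in high dimension?

Most earlier results are sufficient conditions. For semi-infinite systems, Arima, Kim and Kojima [2] gave non-intersection conditions, and Argue, Kılınç-Karzan and Wang [1] treated constraints with a common linear factor. Necessary conditions were obtained in [1] for two inequalities. Hildebrand [11] and Blekherman, Sinn and Velasco [4] obtained them for systems of equations.

We prove a converse for semi-infinite systems of inequalities. Assume that the data are globally subanalytic, that $\dim B\le k$, and that $F$ is nonempty and is the closure of its interior. Define

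$$
\nu(k)=3\quad(k\le1),\qquad \nu(k)=5k+4\quad(k\ge2).
$$

Theorem 6.1 shows that under uniform duality at least one of the following holds:

* The system reduces to finitely many non-intersecting constraints, and a single multiplier always suffices.
* Every objective bounded below on $F$ has at most $\nu(k)$ negative eigenvalues.

If $F$ is bounded and $n>\nu(k)$, only the first case can occur. The value $\nu(k)$ is optimal for $k\le1$. For $k\ge 2$ its linear order is optimal, but we do not determine the best constant.

The proof has two parts. First, with few parameters, the constraint that excludes a chord of the infeasible region must touch the boundary of $F$ along a large set. This forces the boundary either to contain a whole quadric or to contain pieces of large linear spaces. Second, in the latter case, two projective rescalings produce a cone on which forms of Horn type need more than $k$ parameters. The Horn form is classical [9], and rescaling limits of convex bodies go back to Benzécri [3].

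Section 2 passes to homogeneous systems. Section 3 studies their chords. Sections 4 and 5 treat $k$ parameters and one parameter, respectively. Section 6 returns to $(Q^2P)$ and discusses sharpness.

## 2 Uniform Duality for $(Q^2P)$

We identify a symmetric matrix with its quadratic form $q(z)$ and its bilinear form $q(z,z')$. On any Euclidean space $V$, let $K$ be the cone of positive semidefinite forms. We write $\mathrm{cone}(\cdot)$ for the set of finite nonnegative combinations, and put $W=\{P(t)\mid t\in B\}$.

A *double cone* is a closed set $Z\subset V$ with $\lambda Z\subset Z$ for all real $\lambda$. We also regard it as a subset of the projective space $\mathbb P(V)$, and we take boundaries and connected components there. Let $\mathrm{Pos}(Z)$ be the cone of quadratic forms nonnegative on $Z$. A nonempty set is *regular* if it is the closure of its interior. Let $Z_F$ be the smallest double cone containing $\{1\}\times F$. If $F$ is regular, so is $Z_F$.

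The negative set $\{q<0\}$ of any form is connected in $\mathbb P(V)$. We call a form $h$ *curved* if it is indefinite and has rank at least three. Such a form is irreducible, and smooth points are dense in $\{h=0\}$. A quadratic form that vanishes on an open piece of this hypersurface is a multiple of $h$. In particular, no such piece lies in a hyperplane.

A set or map is *tame* if it is globally subanalytic. This covers semialgebraic data, and data analytic on a neighborhood of a compact box $B$. We use the following standard facts; see [7] and [8].

* Sets defined from tame sets by first-order formulas are tame. A tame set is a finite union of connected analytic manifolds. If it has empty interior, it is nowhere dense.
* Tame maps do not increase dimension, and $\dim(\mathrm{cl}X\setminus X)<\dim X$ for nonempty tame $X$.
* A tame subset of a product of manifolds with empty interior has a fiber with empty interior. A tame set of codimension at least two does not disconnect a connected manifold.
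* A tame family of nonempty sets has a tame selection. A tame map on an analytic manifold is analytic on a dense open subset. A bounded tame function of one variable has one-sided limits.

**Definition 2.1** *Let $F\ne\emptyset$. The system yields uniform duality if, for every objective bounded below on $F$, $(\bar D)$ attains the value of $(Q^2P)$. The relaxation is exact if $(\bar P)$ and $(Q^2P)$ have the same value for every objective.*

Uniform duality implies exactness, by weak duality. It is equivalent to

$$
\mathrm{Pos}(Z_F)=\mathrm{cone}(W)+K. \tag{1}
$$

**Definition 2.2** *A tame double cone $Z$ is $k$-generated if $\mathrm{Pos}(Z)=\mathrm{cone}(\mathcal E)+K$ for some tame set $\mathcal E$ of forms of norm one with $\dim\mathcal E\le k$.*

If no nonzero form vanishes on $Z$, there are points $z_1,\dots,z_r\in Z$ and a constant $L$ such that

$$
\|f\|\le L\sum_i|f(z_i)|\quad\text{for every form } f. \tag{2}
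$$

After increasing $L$, this also holds for all points sufficiently close to the $z_i$.

**Lemma 2.1** *Suppose that the data are tame, $\dim B\le k$, $F$ has an interior point, and the relaxation is exact. Then $Z_F$ is $k$-generated. One may take for $\mathcal E$ the closure of the set of normalized nonzero members of $W$.*

**Proof.** Let $f\in \mathrm{Pos}(Z_F)$. By exactness, $f\bullet Y\ge0$ for every feasible point of $(\bar P)$. The same then holds for every $Y\succeq0$ with $P(t)\bullet Y\ge0$ for all $t$: add a small multiple of a feasible point and rescale. By the bipolar theorem, $f\in\mathrm{cl}(\mathrm{cone}(\mathcal E)+K)$.

The cone $\mathrm{cone}(\mathcal E)+K$ is closed; compare Lemma 5.1 of [13]. Indeed, by Carathéodory's theorem the members of a convergent sequence have representations with a fixed number of terms. All terms are nonnegative on $Z_F$, so they are bounded by (2). Since $\mathcal E$ is compact, we can pass to the limit. □

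The next lemma allows us to take sections and rescaling limits.

**Lemma 2.2** *Let $Z\subset V$ be $k$-generated, and let $g_\varepsilon:U\to V$, $0<\varepsilon<1$, be a tame family of injective linear maps. Put $Z_\varepsilon=g_\varepsilon^{-1}(Z)$. Let $Z_0$ be the set of limits of points $z_i\in Z_{\varepsilon_i}$ with $\varepsilon_i\to0$. If no nonzero form vanishes on $Z_0$, then $Z_0$ is $k$-generated.*

**Proof.** For $z\in Z_0$, the tame function $\mathrm{dist}(z,Z_\varepsilon)$ has a limit as $\varepsilon\to0$, and this limit is zero.

Let $\mathcal E_\varepsilon$ consist of the normalized nonzero forms $q\circ g_\varepsilon$ with $q\in\mathcal E$. Let $\mathcal E_0$ be the set of their limits as $\varepsilon\to0$. Then $\mathcal E_0\subset \mathrm{Pos}(Z_0)$. The set $X=\{(\varepsilon,q)\mid q\in\mathcal E_\varepsilon\}$ has dimension at most $k+1$, and $\{0\}\times\mathcal E_0\subset \mathrm{cl}X\setminus X$. Hence $\dim\mathcal E_0\le k$.

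Take $f\in \mathrm{Pos}(Z_0)$ and $\delta>0$. For small $\varepsilon$, the form $f+\delta\|\cdot\|^2$ is positive on $Z_\varepsilon\setminus\{0\}$. Transport it to $g_\varepsilon(U)$, extend it to $V$, and add a large multiple of the squared distance to $g_\varepsilon(U)$. By compactness, the result is nonnegative on $Z$. Therefore

$$
f+\delta\|\cdot\|^2\in\mathrm{cone}(\mathcal E_\varepsilon)+K.
$$

Use representations with a fixed number of terms, and let $\delta,\varepsilon\to0$. The terms are bounded by (2), applied at points of $Z_\varepsilon$ close to suitable points of $Z_0$. In the limit, $f\in\mathrm{cone}(\mathcal E_0)+K$. □

**Definition 2.3** *A separated family is a finite family of curved forms whose negative sets are pairwise disjoint.*

The following lemma is a version of the known results in Example 1.1.

**Lemma 2.3** *Let $h_1,\dots,h_r$ be a separated family, and let $F=\{x\mid h_i(1,x)\ge0 \text{ for all } i\}$. If $f\in \mathrm{Pos}(Z_F)\setminus K$, then $f-\lambda h_i\in K$ for some $i$ and some $\lambda\ge0$.*

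**Proof.** The open set $\{f<0\}$ contains a point $(1,x)$. Since $x\notin F$, this point lies in some $\{h_i<0\}$.

Suppose that $\{f<0\}$ is not contained in $\{h_i<0\}$. By connectedness it meets $\{h_i=0\}$, so it contains a smooth point $(1,x')$ of this hypersurface. That point lies in the closure of $\{h_i<0\}$, and hence in no other $\{h_j<0\}$. So $x'\in F$, a contradiction.

Thus $h_i\ge0$ implies $f\ge0$. Since $h_i$ takes a positive value, the S-lemma [14] gives $\lambda$. □

## 3 Chords of a Homogeneous System

In this section $Z\subset V$ is a $k$-generated double cone, and $\dim V=d+2\ge3$.

A *wall* is a connected tame analytic hypersurface in $\mathbb P(V)$ that is relatively open in $\partial Z$. Walls are taken small, and are shrunk when convenient. The points of $\partial Z$ that lie on no wall form a tame set $\Sigma$ with $\dim\Sigma<d$.

Each side of a wall is either contained in $Z$ or disjoint from $Z$. A side of the second kind is called *outer*. A wall is *solid* if one side is contained in $Z$, and *plane* if it lies in a hyperplane. All walls of a regular $Z$ are solid. Any $Z\ne V$ with interior points has a solid wall, because $\partial(\mathrm{int}Z)$ disconnects $\mathbb P(V)$ and so is not contained in $\Sigma$.

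A *chord* is an open arc of a projective line, disjoint from $Z$, whose two distinct endpoints $x,y$ lie on walls $M,M'$ transversal to the line. The chords near a given chord are parametrized by an open subset of $M\times M'$.

Given a chord, choose representatives $x,y\in V$ so that it is $\{\xi x+\eta y\mid \xi\eta<0\}$. Let $T\subset V$ be the intersection of the tangent hyperplanes at $x$ and $y$. Every vector is uniquely $\xi x+\eta y+w$ with $w\in T$. In the coordinates $(\xi,\eta,w)$, the walls are

$$
M=\{(1,\psi(u),u)\},\qquad M'=\{(\chi(v),1,v)\},
$$

where $\psi$, $\chi$ and their gradients vanish at $0$. Put $A=\nabla^2\psi(0)$ and $A'=\nabla^2\chi(0)$.

**Definition 3.1** *A chord is round if some curved form vanishes on both walls and is negative on the chord. It is ruled if there are $q\in \mathrm{Pos}(Z)$ and a subspace $N\subset T$, of codimension at most $2k$ in $T$, such that*

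$$
q(\xi x+\eta y+w)=\xi\eta\quad(w\in N),\qquad x+w\in M\quad\text{for all small } w\in N. \tag{3}
$$

**Lemma 3.1** *(i) Every nonempty open set of chords has a nonempty open subset in which each chord admits a form $q\in \mathrm{Pos}(Z)$ with*

$$
q=\xi\eta-\tfrac12w^TRw,\qquad \mathrm{rank}(A-R)+\mathrm{rank}(A'-R)\le k. \tag{4}
$$

*(ii) If $k\le1$, every nonempty open set of chords contains either a round chord, or a chord for which $\xi\eta\in \mathrm{Pos}(Z)$ and one of the two walls is plane.*

**Proof.** (i) Near $x$, in the chart $\xi=1$, the set $Z$ lies in $\{\eta\ge\psi(w)\}$. The corresponding statement holds near $y$. At every other point of $Z$ on the line $w=0$, we have $\xi\eta>0$. By compactness, $\xi\eta+L\|w\|^2\in \mathrm{Pos}(Z)$ for large $L$.

Decompose this form as in Definition 2.2. Every term vanishes at $x$ and $y$, and some term is negative on the chord. So each chord $p$ has a form $q_p\in\mathcal E$ with these properties. Choose $q_p$ tamely, and pass to a connected open set on which $p\mapsto q_p$ is analytic and has constant rank. This rank is at most $k$.

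The form $q_p$ is nonnegative on both walls. First-order optimality at $x$ and $y$ shows that a positive multiple of $q_p$ equals $\xi\eta-\frac12w^TRw$ for some $R$. Its Hessians on the two walls are $A-R\succeq0$ and $A'-R\succeq0$.

The fiber of $p\mapsto q_p$ has codimension at most $k$ in $M\times M'$. Along the fiber, one fixed form vanishes at both endpoints. Hence the tangent space of the fiber lies in $\ker(A-R)\times\ker(A'-R)$. This proves (4).

(ii) The fiber has codimension at most one, so its projection to one of the two walls is a submersion. After shrinking the open set, we may assume that this wall is $M$ for all $p$. Then every $q_p$ vanishes on $M$.

If $R=0$ for some $p$, then $\xi\eta\in\mathrm{Pos}(Z)$ and $M$ is plane. Otherwise all the $q_p$ are curved and vanish on $M$. They are then proportional, and hence equal by continuity. This common form also vanishes on $M'$, so the chords are round. □

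The next lemma is the main geometric step.

**Lemma 3.2** *A nonempty open set of chords that contains no round chord has a nonempty open subset of ruled chords.*

**Proof.** Let $a_x$ and $b_y$ be linear forms that define the tangent hyperplanes at $x\in M$ and $y\in M'$. Put

$$
\Lambda(x,y)=\log|a_x(y)|-\log|b_y(x)|.
$$

Changing the local representatives adds to $\Lambda$ a function of $x$ and a function of $y$. Therefore the rank of the mixed Hessian $D=\partial_x\partial_y\Lambda$ does not depend on representatives or coordinates. Pass to an open set on which this rank is constant and (4) holds. Fix any chord in that set.

In its coordinates, put $\psi^*(u)=\nabla\psi(u)^Tu-\psi(u)$, and define $\chi^*$ in the same way. Then

$$
\Lambda=\log\big(1-\nabla\psi(u)^Tv+\chi(v)\psi^*(u)\big)-\log\big(1-\nabla\chi(v)^Tu+\psi(u)\chi^*(v)\big).
$$

It follows that

$$
D(u,0)=A'-\nabla^2\psi(u),\qquad D(0,v)=\nabla^2\chi(v)-A. \tag{5}
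$$

The part of the Taylor series of $\Lambda$ of degree two in each of $u$ and $v$ is

$$
\tfrac12(u^TA'v)^2-\tfrac12(u^TAv)^2. \tag{6}
$$

Put $\Delta=A'-A=D(0,0)$ and $N_0=\ker(A-R)\cap\ker(A'-R)$. Then $N_0\subset\ker\Delta$. By (4), both $\mathrm{rank}\,\Delta$ and $\mathrm{codim}\,N_0$ are at most $k$.

*Case 1: $\Delta=0$.* Then $D$ vanishes identically. By (5), both walls lie on $\xi\eta-\frac12w^TAw=0$. The chord is not round, so $A=0$. Hence $\psi=0$, and (3) holds with $N=N_0$.

*Case 2: $\Delta\ne0$.* Choose $u,v$ with $u^T\Delta v\ne0$, and consider $D(\sigma u,\tau v)$. Subscripts denote derivatives at $\sigma=\tau=0$. By (5), $D_\sigma$ and $D_\tau$ are symmetric. For $w\in\ker\Delta$ we have $Aw=A'w$, so (6) gives

$$
w^TD_{\sigma\tau}w=(u^T\Delta v)(w^TAw). \tag{7}
$$

The rank is constant, so each $w\in\ker\Delta$ extends to an analytic vector $w(\sigma,\tau)\in\ker D(\sigma u,\tau v)$. Differentiation gives

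$$
D_\sigma w+\Delta w_\sigma=0,\qquad D_\tau w+\Delta w_\tau=0,\qquad D_{\sigma\tau}w+D_\sigma w_\tau+D_\tau w_\sigma+\Delta w_{\sigma\tau}=0. \tag{8}
$$

Thus $D_\sigma$ and $D_\tau$ map $\ker\Delta$ into the range of $\Delta$. Consequently

$$
N=\{w\in N_0\mid D_\sigma w=0\}
$$

has codimension at most $2k$ in $T$.

Let $w\in N$. The first equation in (8) gives $w_\sigma\in\ker\Delta$, and therefore $w^TD_\tau w_\sigma=0$. Also $w^TD_\sigma=0$ and $w^T\Delta=0$. Multiplying the last equation in (8) by $w^T$, we get $w^TD_{\sigma\tau}w=0$. By (7) and the definition of $N_0$,

$$
w^TAw=w^TA'w=w^TRw=0\qquad(w\in N).
$$

This proves the first part of (3).

For the second part we use the classical argument for Hessians of constant rank; compare [10]. By (5), the function $\varphi(u)=\psi(u)-\frac12u^TA'u$ has a Hessian of constant rank, and $\nabla\varphi(0)=0$. At each point of $\{\nabla\varphi=0\}$ near $0$, the range of $\nabla^2\varphi$ is the tangent space at $0$ to the image of $\nabla\varphi$. So this range is constant, and by symmetry so is the kernel. Hence $\{\nabla\varphi=0\}$ coincides with $\ker\Delta$ near $0$, and $\varphi$ vanishes there. For small $w\in N$ we obtain $\psi(w)=\frac12w^TA'w=0$. □

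**Lemma 3.3** *Let $M$ be a wall with a chosen outer side. Suppose that every line crossing $M$ transversally meets $Z$ in a second point, as is the case when $M$ is solid. Suppose that round chords are dense among the chords that leave $M$ on the chosen side. Then there is a curved form $h$, zero on $M$ and negative on that side, such that*

$$
\{h=0\}\subset Z,\qquad h\ge0\ \text{ on } \mathrm{int}Z. \tag{9}
$$

**Proof.** The space of lines has dimension $2d$. The lines that meet $\Sigma$ or are tangent to a wall form a set of dimension at most $2d-1$. Every other line through a point of $M$ carries a chord that leaves $M$ on the chosen side.

Take a round chord among these, and let $h$ be its form. The form of any other such round chord vanishes on $M$, so it is a multiple of $h$. After shrinking $M$, each of these round chords is therefore the negative set of $h$ on its line.

Fix $x\in M$, and let $z$ satisfy $h(x,z)\ne0$. The line through $x$ and $z$ is transversal to $M$, so it is a limit of lines that carry round chords. If $h(z)=0$, then $z$ is a limit of endpoints, and $z\in Z$. If $h(z)<0$, then $z$ is a limit of points outside $Z$. The points with $h(x,z)\neq0$ are dense in both $\{h=0\}$ and $\{h<0\}$. This proves (9). □

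**Lemma 3.4** *If $Z$ is regular and round chords are dense among all chords, then the complement of $Z$ is the union of the negative sets of a separated family.*

**Proof.** The complement has finitely many components. The boundary of a component separates it from $\mathrm{int}Z$, so it contains a wall. Lemma 3.3 gives a curved form $h$ for this wall, and $h\ge0$ on $Z$ by regularity. The set $\{h<0\}$ is connected, is disjoint from $Z$, and has its boundary in $Z$. So it equals the given component. □

## 4 Homogeneous Systems with $k$ Parameters

For a compact set $G\subset R^e$, let $\hat G$ be the double cone over $\{1\}\times G$, with coordinates $(c,w)$. For nonempty compact sets $G_+\subset G$, let $\Pi(G,G_+)$ be the smallest double cone, with coordinates $(s,c,w)$, that contains the points

$$
(0,1,w)\quad(w\in G),\qquad (s,1,w)\quad(s\ge0,\ w\in G_+).
$$

It is a pyramid over $G_+$ whose base has been enlarged to $G$.

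**Lemma 4.1** *Let $Z$ be $k$-generated. Let $x,y$ be linearly independent modulo a subspace $N$ with $N\cap Z=\{0\}$. Suppose that $cs\ge0$ whenever $sy+cx+w\in Z$ and $w\in N$. Put*

$$
G=\{w\in N\mid x+w\in Z\},\qquad G_+=\{\lim w_i\mid w_i\in N,\ s_iy+x+w_i\in Z,\ s_i>0,\ s_i\to0\}.
$$

*Then $G_+\subset G$ are compact. If $G_+$ has an interior point in $N$, then $\hat G$ and $\Pi(G,G_+)$ are $k$-generated.*

**Proof.** Both sets are closed. An unbounded sequence in $G$ would give a nonzero point of $N\cap Z$, so they are compact. The cone $\hat G$ is a section of $Z$, and Lemma 2.2 applies with a constant family of maps.

Next take $g_\varepsilon(s,c,w)=\varepsilon sy+cx+w$. A point $(s,1,w)$ lies in the limit set exactly when $s=0$ and $w\in G$, or $s>0$ and $w\in G_+$. A point of the limit set with $c=0$ has $w=0$. So the limit set is $\Pi(G,G_+)$, and Lemma 2.2 applies again. □

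**Lemma 4.2** *Let $\Pi(G,G_+)$ be $k$-generated. Let $x',y'\in R^{1+e}$ be linearly independent modulo a subspace $N'\subset\{c=0\}$, where $c(x')=1$ and $\dim N'\ge2$. Suppose that:*

*(a) $c's'\ge0$ whenever $s'y'+c'x'+w\in\hat G$ and $w\in N'$;*

*(b) $x'+w\in\hat G_+$ for all small $w\in N'$;*

*(c) the origin is interior, in $N'$, to the convex hull of*

$$
J=\{\lim w_i\mid w_i\in N',\ s_i'y'+x'+w_i\in\hat G_+,\ s_i'>0,\ s_i'\to0\}.
$$

*Then $k\ge\dim N'$.*

**Proof.** Let $Z'$ be the limit set of $\Pi(G,G_+)$ under the maps

$$
g_\varepsilon(s,s',c',w)=(s,\ \varepsilon s'y'+c'x'+w).
$$

It has the following properties.

* It is invariant under separate positive scalings of $s$ and $s'$.
* Its points with $c'=0$ have $w=0$.
* Its points with $c'=1$ have $s,s'\ge0$, and their coordinate $w$ is bounded.
* It contains $(1,0,1,w)$ for $w$ in an open ball $\Omega$ about $0$, and $(1,1,1,w)$ for $w\in J$.

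By scaling and closedness, $Z'$ also contains $(1,1,0,0)$ and the points $(0,0,1,w)$ with $w\in\Omega$.

A form that vanishes on $Z'$ vanishes on an open part of $\{s'=0\}$. So it is $s'$ times a linear form, and this linear form is zero by (c). Hence $Z'$ is $k$-generated by Lemma 2.2. Let $\mathcal E'$ be a generating set.

Put

$$
J_1=\{w\mid(1,0,1,w)\in Z'\},\qquad J_2=\{w\mid(0,1,1,w)\in Z'\}.
$$

These sets are compact and contain $J$. If $(s,s',1,w)\in Z'$, then $s>0$ implies $w\in J_1$, and $s'>0$ implies $w\in J_2$.

Fix a nonzero linear form $\omega$ on $N'$. Let $w_1$ minimize it on $J_1$, and let $w_2$ maximize it on $J_2$. Define

$$
m_1=\omega(w)-\omega(w_1)c',\qquad m_2=\omega(w_2)c'-\omega(w).
$$

We regard linear forms in $(c',w)$ also as affine functions of $w$, by setting $c'=1$. Then $m_i\ge0$ on $J_i$ and $m_i(w_i)=0$. By (c), $m_1+m_2$ is a positive constant.

Consider the affine functions $\ell$ such that

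$$
\ell(w_1)<0,\quad \ell(w_2)<0,\quad \ell\text{ takes both signs on }\Omega,\quad \ell+m_1+m_2>0\text{ on }J_1. \tag{10}
$$

They form an open set, and this set is nonempty. Indeed, since $\dim N'\ge2$, some point of $\Omega$ lies outside the segment $[w_1,w_2]$. Choose $\ell$ to be zero at that point and negative on the segment, and multiply it by a small positive number.

For each such $\ell$, define the form of Horn type

$$
f=(\ell+s+s')^2-4ss'+4sm_1+4s'm_2.
$$

We claim that $f\in \mathrm{Pos}(Z')$. At points with $c'=0$, we have $f=(s-s')^2$. Now let $c'=1$. If $s'=0$, then $f=(\ell+s)^2+4sm_1\ge0$, and the case $s=0$ is similar. If $s\ge s'>0$, then $w\in J_1\cap J_2$ and

$$
f=(\ell+s-s')^2+4s'(\ell+m_1+m_2)+4(s-s')m_1\ge0.
$$

The case $s'\ge s>0$ is symmetric. This proves the claim.

The form $f$ vanishes at the following points of $Z'$:

$$
(0,0,1,w)\ \ (w\in\Omega,\ \ell(w)=0),\qquad(-\ell(w_1),0,1,w_1),\qquad(0,-\ell(w_2),1,w_2),\qquad(1,1,0,0).
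$$

The points of the first three kinds span the hyperplane $\ell+s+s'=0$, and the last point lies outside it. So in any representation of $f$ in $\mathrm{cone}(\mathcal E')+K$, the semidefinite term is zero.

Restrict each remaining term t `o` $\{s=s'=0\}$. The restriction is nonnegative on $\Omega$ and vanishes on $\Omega\cap\{\ell=0\}$, so it is a nonnegative multiple of $\ell^2$. The restrictions add up to $\ell^2$. Thus some member of $\mathcal E'$ restricts to a positive multiple of $\ell^2$.

As $\ell$ ranges over the open set (10), the normalized forms $\ell^2$ fill a set of dimension $\dim N'$. Hence $k\ge\dim\mathcal E'\ge\dim N'$. □

**Theorem 4.1** *Let $Z$ be regular and $k$-generated, with $k\ge1$. Suppose that a subspace $\Theta$ of dimension $5k+5$ meets $Z$ only at $0$. Then the complement of $Z$ is the union of the negative sets of a separated family.*

**Proof.** By Lemmas 3.2 and 3.4, it suffices to show that there is no nonempty open set of ruled chords. Suppose that $U$ is such a set.

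*Step 1: the first pyramid.* The subspace in (3) has codimension at most $2k+2$ in $V$. So, for each $p\in U$, its intersection with $\Theta$ contains a subspace $N_p$ of dimension

$$
e=3k+3.
$$

After shrinking $U$, we can choose the endpoint $x_p$ and a basis of $N_p$ to be tame and analytic in $p$. This defines a map

$$
\Psi:U\times R^e\to\mathbb P(V),\qquad \Psi(p,w)=x_p+w.
$$

At $w=0$ its rank is at least $d$, because $x_p$ ranges over a wall. For fixed $p$, this rank condition says that certain minors, which are polynomials in $w$, do not all vanish. Hence the rank is at least $d$ on a dense set. Since $\dim\Sigma<d$, the set $\Psi^{-1}(\Sigma)$ has empty interior. Fix $p$ for which its fiber is nowhere dense, and drop the index $p$.

By (3), Lemma 4.1 applies to $x,y,N$, and $G$ contains a neighborhood of $0$. We claim that

$$
\mathrm{int}\,G\subset G_+. \tag{11}
$$

Take $w\in G$ with $z=x+w\notin\Sigma$. Since $q(z+sy)=s$, the point $z$ lies in $\partial Z$, and hence on a solid wall. The restriction of $q$ to this wall has a minimum at $z$, so the direction $y$ is transversal to the wall. The side $s<0$ is outer. Therefore $z+sy\in Z$ for small $s>0$, and $w\in G_+$. Such points $w$ are dense in $\mathrm{int}\,G$, which proves (11).

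Thus $\hat G$ and $\Pi=\Pi(G,G_+)$ are $k$-generated.

*Step 2: $\hat G$ has a ruled chord that starts on a solid wall.* Take a solid wall $M_1$ of $\hat G$, and suppose that no ruled chord starts on it. By Lemmas 3.2 and 3.3, some curved form $h(c,w)$ vanishes on $M_1$ and satisfies $\{h=0\}\subset\hat G$. In particular, $h$ is definite on $\{c=0\}$.

By (11), $G$ and $G_+$ coincide near $M_1$. So the points $(s,1,w)$, with $s$ near $1$ and $(1,w)\in M_1$, form a solid wall $M_2$ of $\Pi$. A curved form vanishing on $M_2$ is a multiple of $h(c,w)$. It therefore has zeros $(-1,1,w)$, which lie outside $\Pi$. So (9) fails for $M_2$. By Lemmas 3.2 and 3.3, a ruled chord of $\Pi$ starts on $M_2$.

By (3), $h(c,w)$ then vanishes on a subspace of $R^{2+e}$ of dimension at least $e-2k+1>2$. This subspace contains a nonzero vector with $s=c=0$, which contradicts definiteness.

*Step 3: conclusion.* Take the ruled chord from Step 2, with endpoints $x',y'$ normalized so that $c(x')=1$. Its subspace in (3) has codimension at most $2k+2$ in $R^{1+e}$. Let $N'$ be the intersection of that subspace with $\{c=0\}$. Then

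$$
\dim N'\ge e-2k-2=k+1\ge2.
$$

Condition (a) of Lemma 4.2 follows from (3). For small $w\in N'$, the point $x'+w$ lies on the solid wall, and $y'$ points to its inner side. By (11), conditions (b) and (c) hold as well. Lemma 4.2 now gives $k\ge k+1$, a contradiction. □

## 5 Homogeneous Systems with One Parameter

When $k\le1$, Lemma 3.1(ii) supplies plane walls, and this gives the optimal bound.

**Theorem 5.1** *Let $Z$ be regular and $1$-generated. Suppose that a subspace $\Theta$ of dimension $4$ meets $Z$ only at $0$. Then the complement of $Z$ is the union of the negative sets of a separated family.*

**Proof.** If $Z$ has no plane wall, the result follows from Lemmas 3.1(ii) and 3.4. Suppose, for a contradiction, that a wall $M$ lies in a hyperplane $\{a=0\}$. Fix a vector $x$ on $M$, and choose the sign of $a$ so that $Z$ coincides with $\{a\ge0\}$ near $x$.

*Step 1: a convex cone.* Let

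$$
\Gamma=\{z\mid a(z)\ge0,\ \ m(z)\ge0\text{ for every linear form }m\text{ with }am\in \mathrm{Pos}(Z)\}.
$$

This closed convex cone contains $Z\cap\{a>0\}$. By regularity, $Z\subset\Gamma\cup(-\Gamma)$.

No chord from $M$ is round. By Lemma 3.1(ii), a dense set of these chords admit a form $am\in \mathrm{Pos}(Z)$, where $m$ vanishes at the second endpoint but not at the first. In particular, $\Gamma_1=\Gamma\cap\{a=1\}$ is a proper convex subset of $\{a=1\}$. Its recession cone contains a neighborhood of $x$ in $\{a=0\}$. Hence $-x\notin\Gamma$.

Each line in $\{a=1\}$ with direction near $x$ therefore meets $\partial\Gamma_1$ in exactly one point, which depends continuously on the line. For a dense set of these lines, that point is the second endpoint of one of the chords above. Since $Z$ is closed,

$$
\partial\Gamma\cap\{a>0\}\subset Z. \tag{12}
$$

We next show that $\Theta\cap\Gamma=\{0\}$. Otherwise a small perturbation of $\Theta$ meets $\mathrm{int}\,\Gamma$ and still meets $Z$ only at $0$. For the perturbed subspace, the affine space $\Theta\cap\{a=1\}$ misses $\partial\Gamma_1$ by (12), so it lies in $\Gamma_1$. Then $\partial\Gamma_1$ is invariant under translation by $\Theta\cap\{a=0\}$. This puts $\Theta\cap\{a=0\}$ inside $Z$, which is impossible.

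*Step 2: the first pyramid.* After a perturbation, $\Theta$ contains a vector $y$ with $a(y)=1$. Put $N=\Theta\cap\{a=0\}$, so that $\dim N=3$. By Step 1, every nonzero point $sy+cx+w$ of $\Gamma$ with $w\in N$ has $s\ge0$ and $c>0$. Hence Lemma 4.1 applies. The set $G_+$ contains a neighborhood of $0$, so $\hat G$ and $\Pi=\Pi(G,G_+)$ are $1$-generated.

Let $C=\{w\in N\mid x+w\in\Gamma\}$. This is a facet of the four-dimensional convex body $\Gamma\cap(x+\Theta)$. Each relative boundary point of this facet is a limit of boundary points with $s>0$. By (12),

$$
\partial C\subset G_+\subset G\subset C. \tag{13}
$$

In particular, every point of $\partial C$ outside a set of dimension at most one lies on a wall of $\hat G$ contained in $\partial C$.

*Step 3: $C$ has a two-dimensional face.* Suppose not. Consider the chords of $\hat G$ that lie outside $C$. Their endpoints are on $\partial C$, so by Lemma 3.1(ii) the round chords are dense among them. By Lemma 3.3, a wall $M_1\subset\partial C$ lies on a quadric $\{h=0\}\subset\hat G$ with $h$ curved. Since $G$ is bounded, this quadric is an ellipsoid.

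In $\Pi$, take the line through $(0,1,0)$ and $(1,1,w)$, where $w\in M_1$. Its arc outside the convex pyramid $\Pi(C,C)$ is a chord. This chord joins the plane base to a wall that is a cylinder over $M_1$. For all nearby chords, $A=0$ and $\mathrm{rank}\,A'=2$. This contradicts (4).

*Step 4: conclusion.* Let $w_0$ be a relative interior point of a two-dimensional face $C'$ of $C$. Put $x'=(1,w_0)$, let $N'$ be the direction space of $C'$, and let $y'=(0,v)$, where $v$ points from $w_0$ into the interior of $C$.

Conditions (a) and (b) of Lemma 4.2 follow from (13). The relative boundary of $C'$ lies in the closure of $\partial C\setminus C'$. So $J$ contains the relative boundary of $C'-w_0$, and (c) holds. Lemma 4.2 gives $1\ge2$, a contradiction. □

## 6 Nonhomogeneous Systems

Recall that $\nu(k)=3$ for $k\le1$ and $\nu(k)=5k+4$ for $k\ge2$.

**Theorem 6.1** *Let $B$ and $t\mapsto P(t)$ be tame, with $\dim B\le k$, and let $F$ be regular. Suppose that some objective whose matrix $Q_0$ has more than $\nu(k)$ negative eigenvalues is bounded below on $F$.*

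*(i) If the relaxation is exact, then $F=\{x\mid h_i(1,x)\ge0,\ i=1,\dots,r\}$ for a separated family $h_1,\dots,h_r$.*

*(ii) The system yields uniform duality if and only if finitely many of the forms $P(t)$ constitute a separated family that defines $F$. In that case, for every objective bounded below on $F$, $(\bar D)$ has an optimal solution with at most one nonzero multiplier $y(t)$.*

**Proof.** (i) By Lemma 2.1, the regular double cone $Z_F$ is $k$-generated. Let $\gamma$ be a lower bound for the given objective. Then $P_0-\gamma E_{00}\in \mathrm{Pos}(Z_F)$. This form is negative definite on a subspace of dimension $\nu(k)+1$, so that subspace meets $Z_F$ only at $0$. Apply Theorem 4.1 or Theorem 5.1.

(ii) Sufficiency and the last assertion follow from Lemma 2.3 and (1).

Conversely, assume uniform duality, and take the family obtained in (i). The complement of $Z_F$ is the disjoint union of the sets $\{h_i<0\}$, so $\{h_i=0\}\subset Z_F$. Decompose $h_i$ according to (1). Every term is nonnegative on $\{h_i=0\}$ and hence vanishes there. So every term is a multiple of $h_i$. The semidefinite term is then zero, and some $P(t)$ is a positive multiple of $h_i$. □

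By an *ellipsoid with hollows* we mean a solid ellipsoid from which finitely many pairwise disjoint open ellipsoids contained in it have been removed. There may be no hollows.

**Corollary 6.1** *Let $F\subset R^n$ be bounded and regular, and suppose that it is not an ellipsoid with hollows. If a tame system with $\dim B=k$ defines $F$ and has an exact relaxation, then $k\ge(n-4)/5$. If $n\ge4$, then also $k\ge2$.*

**Proof.** It suffices to prove that $n\le\nu(k)$. Otherwise Theorem 6.1 applies with the objective $-\|x\|^2$. Each quadric $\{h_i=0\}$ lies in $Z_F$. It therefore has no point at infinity, so it is an ellipsoid. Exactly one of the disjoint sets $\{h_i<0\}$ contains the hyperplane at infinity. That set is the exterior of an ellipsoid, and the other sets are open ellipsoids inside it. This contradicts the assumption on $F$. □

The corollary applies to every full-dimensional polytope. It also applies to every intersection of two ellipsoids that has interior points and is not itself an ellipsoid. It limits the matrix inequalities that can be used to make a relaxation exact.

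**Corollary 6.2** *Let $F$ be as in Corollary 6.1. Suppose that the convex hull of the matrices $zz^T$, $z\in\{1\}\times F$, is described by $Y\succeq0$, $Y_{00}=1$ and finitely many linear matrix inequalities in $Y$ of order at most $r$, with no additional variables. Then $r\ge(n+1)/5$. If $n\ge4$, then also $r\ge3$.*

**Proof.** Homogenize each inequality $\mathcal A(Y)\succeq0$ by means of $Y_{00}$, and write it as $v^T\mathcal A(Y)v\ge0$ for all unit vectors $v$. This is a semialgebraic system whose index set has dimension at most $r-1$.

If $x$ satisfies the corresponding quadratic constraints, then every quadratic function nonnegative on $F$ is nonnegative at $x$. The function $\|\cdot-x\|^2-\mathrm{dist}(x,F)^2$ shows that $x\in F$. So the system defines $F$, and its relaxation is exact. Apply Corollary 6.1. □

The next example shows that the threshold in Theorem 6.1 must grow linearly with $k$. It is a conic variant of the construction of Sturm and Zhang [15].

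**Example 6.1** Let $k\ge1$, $n=k+2$ and $x=(\rho,u)\in R\times R^{k+1}$. Consider the system

$$
\rho^2-\|u\|^2\ge0,\qquad (1-\rho)(\rho-\theta^Tu)\ge0\quad(\|\theta\|=1).
$$

Its index set has dimension $k$. Its feasible set is $F=\{\|u\|\le\rho\le1\}$, a convex body that is not an ellipsoid. We check that the system yields uniform duality.

Use homogeneous coordinates $(p,\rho,u)$, where $p=x_0-\rho$. Let $\mathcal L=\{\|u\|\le\rho\}$ and $h=\rho^2-\|u\|^2$. Then $Z_F=\pm(R_+\times\mathcal L)$. Let $v$ be the $p$-th column of $Y$. The homogeneous relaxed constraints are

$$
Y\succeq0,\qquad h\bullet Y\ge0,\qquad (v_\rho,v_u)\in\mathcal L.
$$

By [15], any $Y\succeq0$ with $h\bullet Y\ge0$ is a sum of matrices $zz^T$ with $h(z)\ge0$.

Let $Y$ span an extreme ray of the relaxed cone. If $(v_\rho,v_u)\in\mathrm{int}\,\mathcal L$, then $Y$ is also extreme in $\{Y\succeq0,\ h\bullet Y\ge0\}$. So it has rank one, and it is a multiple of $vv^T$, with $v\in Z_F$.

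Otherwise $h(v)=0$. Subtract $vv^T/Y_{pp}$ from $Y$, or subtract nothing if $Y_{pp}=0$. The remainder is positive semidefinite, has zero $p$-th row, and has nonnegative inner product with $h$. So it is a sum of matrices $zz^T$ with $z\in Z_F$.

Thus the relaxed cone is generated by the matrices $zz^T$ with $z\in Z_F$. By duality, $\mathrm{Pos}(Z_F)=\mathrm{cl}(\mathrm{cone}(W)+K)$. The set $W$ is compact and does not contain $0$, so the closure is unnecessary, as in Lemma 2.1. This proves (1).

**Remark 6.1** By Example 6.1, $\nu(k)$ cannot be replaced by a number smaller than $k+2$. In particular, $\nu(1)=3$ is optimal. The value $\nu(0)=3$ is optimal as well. By Diananda's theorem [6], a copositive matrix of order four is the sum of a semidefinite matrix and a nonnegative matrix. Hence the six pairwise products of the facet inequalities of a tetrahedron yield uniform duality. For $k\ge2$, the optimal threshold lies between $k+2$ and $5k+4$, and we have not determined it.

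**Remark 6.2** Neither tameness nor regularity can simply be omitted.

* If $F$ has interior points, then $\mathrm{Pos}(Z_F)$ has a compact convex base, which is a continuous image of $[0,1]$. So with merely continuous data, one parameter suffices for every such $F$.
* If $F=\{0,1\}^n$, then $\mathrm{Pos}(Z_F)$ is polyhedral. So finitely many constraints yield uniform duality in every dimension.
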